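\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\spt}{spt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Convergence of the Constrained EMML Algorithm\\ via Two Tangent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Beier, Bi, Sarrazin,
Schmitzer and Steidl that their constrained EMML algorithm decreases the
Kullback--Leibler objective and converges to a minimizer.
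We bound the objective from below by its tangent and from above by its tangent
in logarithmic coordinates. Evaluating both bounds at one test point gives an
inequality from which monotonicity, optimality and convergence of the iterates
follow in a few lines each. The proof is self-contained and needs no optimality
conditions, no information geometry and no Pinsker inequality.
\end{abstract}

%------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%------------------------------------------------------------------
Given a positive vector $b\in\R^I$, a non-negative matrix $A\in\R^{I\times J}$,
a partition of $\{1,\ldots,J\}$ into nonempty cells $J_1,\ldots,J_L$ and masses
$y_1,\ldots,y_L>0$, consider the Kullback--Leibler fitting problem
\begin{equation}\label{eq:problem}
\min_{x\in R}\KL(b\mid Ax),\qquad
R\coloneqq\Big\{x\in\R^J_{\ge0}:\ \sum_{j\in J_l}x_j=y_l,\ l=1,\ldots,L\Big\}.
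\end{equation}
Beier et al.\ \cite{BBSSS} arrive at \eqref{eq:problem} when estimating transfer
operators from batches of unpaired points, where the constraints make the
estimate a family of transition probabilities. They solve it by an expectation
maximization maximum likelihood (EMML) step followed by a rescaling of each cell.
Their theorem \cite[Section~5]{BBSSS} says that the objective decreases along
this iteration and that the whole sequence converges to a minimizer. Minimizers
need not be unique and may have zero entries.

\paragraph{Earlier convergence proofs.}
For $L=1$, the method is the classical EMML algorithm, whose analysis goes back
to Cover \cite{Cover}, Csisz\'ar and Tusn\'ady \cite{CT}, and Vardi, Shepp and
Kaufman \cite{VSK}. Shorter proofs are due to Iusem \cite{Iusem} and Zhao
\cite{Zhao}. The latter is the simplest one we know and the closest to this note.
It combines the KKT conditions at a minimizer, Cover's monotonicity lemma, a
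second lemma based on Jensen's inequality, and Pinsker's inequality. It rests on
the decrease of the KL divergence between any minimizer and the iterates, which
fails for $L>1$, see Remark~\ref{rem:weights}.

For general $L$, the update has the form of the growth transformation of Baum and
Eagon \cite{BE}, who proved its monotonicity for homogeneous polynomials with
non-negative coefficients. It is also an alternating KL minimization between two
convex sets of $I\times J$ matrices, so that the theory of three- and four-point
properties in \cite{CT} applies. The proof in \cite[Appendix~A]{BBSSS} adapts this
geometry. It consists of a proposition on the surrogate problem, four lemmas on
increments, fixed points and KL divergences of rescaled iterates, and a
verification of the KKT conditions in the limit.

More recent work interprets multiplicative updates as mirror descent
\cite{CL,CMPS,MBM}. Clerc et al.\ \cite{CMPS} treat convex constraints using the
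Kurdyka--\L ojasiewicz property, assuming that the logarithms of the iterates stay
bounded. Modrzyk, Bretin and Maxim \cite{MBM} build on \cite{Zhao} to obtain
monotonicity and a sublinear rate for the function values with a convex
regularizer. For the indicator function of $R$, their update is the one studied
here.

\paragraph{A test point argument.}
The two bounds we use are standard: one is the tangent inequality of a convex
function, the other is the EM majorization \cite{DLR}. Summing a one-step
inequality and then applying it at a cluster point is classical as well
\cite{CT,Iusem,Zhao}. Our contribution is the derivation of this inequality. If
$x^+$ is the update of $x$ and $z$ is feasible, then the point $v$ with entries
$v_j=z_jx_j/x_j^+$ lies on the tangent hyperplane to the level set of the
objective through $x$. It remains to evaluate both bounds at $v$. The number of
cells plays no role here. Since $z$ need not be optimal, no KKT conditions enter,
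and the choice $z=x$ replaces a separate monotonicity lemma. Thus, even for $L=1$,
the argument has fewer ingredients than that of \cite{Zhao}.

\paragraph{Outline of the paper.}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:algorithm}
states the algorithm and the theorem. The complete proof is
Section~\ref{sec:proof}. Section~\ref{sec:further} adds an explicit rate and an
example, neither of which is needed for the theorem. We close with
Section~\ref{sec:conclusion}.

%------------------------------------------------------------------
\section{Notation}\label{sec:notation}
%------------------------------------------------------------------
Let $[J]\coloneqq\{1,\ldots,J\}$, let $\one_J\in\R^J$ be the vector of ones and
$\triangle_J$ the probability simplex. Inequalities between vectors are meant
componentwise. The support of $z\in\R^J_{\ge0}$ is
$\spt z\coloneqq\{j\in[J]:z_j>0\}$. We use the conventions $-\log0=+\infty$,
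$\log(t/0)=+\infty$ for $t>0$, and $0\cdot\infty=0$. For non-negative vectors
$p,q$, we set
\[
\KL(p\mid q)\coloneqq\sum_{i\in\spt p}p_i\log\frac{p_i}{q_i}-\sum_ip_i+\sum_iq_i .
\]

%------------------------------------------------------------------
\section{Constrained EMML algorithm}\label{sec:algorithm}
%------------------------------------------------------------------
As in \cite{BBSSS}, we suppose for some $N>0$ that
\begin{equation}\label{eq:data}
b\in\R^I_{>0},\qquad
A\in\R^{I\times J}_{\ge0},\quad A\one_J>0,\quad A^\tT\one_I=N\one_J,\qquad
y\in\triangle_L,\quad y>0 .
\end{equation}
The normalization of $b$ imposed there will not be needed. For $x\in\R^J_{\ge0}$
with $Ax>0$, define
\[
u_j(x)\coloneqq\sum_{i=1}^I\frac{b_iA_{i,j}}{(Ax)_i},\qquad j\in[J].
\]
Since $A$ has no zero column, $u(x)>0$. Since it has no zero row, $x>0$ implies
$Ax>0$. Hence every $x\in\R^J_{>0}$ has a well-defined update
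\begin{equation}\label{eq:update}
x_j^+\coloneqq\frac{x_ju_j(x)}{\lambda_l},\quad j\in J_l,
\qquad\text{where}\quad
\lambda_l\coloneqq\frac1{y_l}\sum_{k\in J_l}x_ku_k(x),\quad l\in[L],
\end{equation}
and $x^+$ is a positive element of $R$. Repeating this step is
Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $b$, $A$, $y$ as in \eqref{eq:data}, and $x^{(0)}\in\R^J_{>0}$
\For{$r=0,1,\ldots$}
\State $x^{(r+1)}\gets(x^{(r)})^+$ according to \eqref{eq:update}
\EndFor
\end{algorithmic}
\caption{Constrained EMML algorithm of \cite{BBSSS}}\label{alg}
\end{algorithm}

\begin{theorem}[Beier et al.\ \cite{BBSSS}]\label{thm}
For every $x^{(0)}\in\R^J_{>0}$, the iterates of Algorithm~\ref{alg} converge, and
their limit solves \eqref{eq:problem}. Moreover,
\[
\KL(b\mid Ax^{(r+1)})\le\KL(b\mid Ax^{(r)})
\]
for all $r\ge1$, and also for $r=0$ if $x^{(0)}\in R$.
\end{theorem}

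\begin{remark}[The first step]
No decrease can be claimed for the step from an infeasible $x^{(0)}$. For the
$2\times2$ identity matrix $A$, two singleton cells, $x^{(0)}=b=(\frac12,\frac12)$
and $y=(\frac14,\frac34)$, the objective vanishes at $x^{(0)}$ and is positive at
$x^{(1)}=y$.
\end{remark}

%------------------------------------------------------------------
\section{Proof of Theorem \ref{thm}}\label{sec:proof}
%------------------------------------------------------------------
On $R$ we have $\sum_i(Ax)_i=N$, so that there $\KL(b\mid Ax)$ differs only by a
constant from
\[
F(x)\coloneqq-\sum_{i=1}^Ib_i\log(Ax)_i .
\]
Note that $F(z)$ is finite exactly if $Az>0$. For such $z\in\R^J_{\ge0}$, let
\[
D_z(v)\coloneqq\sum_{j\in\spt z}z_ju_j(z)\log\frac{z_j}{v_j}.
\]
Both $F$ and $D_z$ are continuous maps from $\R^J_{\ge0}$ to $(-\infty,+\infty]$,
and $D_z(z)=0$.

\begin{lemma}[Tangent bounds]\label{lem:tangent}
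For $z,v\in\R^J_{\ge0}$ with $Az>0$, it holds
\[
\langle u(z),z-v\rangle\ \le\ F(v)-F(z)\ \le\ D_z(v).
\]
\end{lemma}

\begin{proof}
Fix $i\in[I]$. The weights $w_j\coloneqq A_{i,j}z_j/(Az)_i$, $j\in\spt z$, sum to
one. Using $1-t\le-\log t$, dropping the summands of $(Av)_i$ outside $\spt z$,
and applying Jensen's inequality, we get
\[
1-\frac{(Av)_i}{(Az)_i}
\le-\log\frac{(Av)_i}{(Az)_i}
\le-\log\Big(\sum_{j\in\spt z}w_j\frac{v_j}{z_j}\Big)
\le\sum_{j\in\spt z}w_j\log\frac{z_j}{v_j}.
\]
Now multiply by $b_i$ and sum over $i$.
\end{proof}

\begin{lemma}[One-step inequality]\label{lem:step}
For $x\in\R^J_{>0}$ and $z\in R$ with $Az>0$, it holds
\[
F(x)-F(z)\le D_z(x)-D_z(x^+).
\]
\end{lemma}

\begin{proof}
Set $v_j\coloneqq z_jx_j/x_j^+$. By \eqref{eq:update}, we have
$u_j(x)v_j=\lambda_lz_j$ for $j\in J_l$, and therefore
\[
\langle u(x),v\rangle=\sum_{l=1}^L\lambda_ly_l=\langle u(x),x\rangle .
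\]
The lower bound of Lemma~\ref{lem:tangent} with base point $x$ and the upper bound
with base point $z$ give
\[
F(x)\le F(v)\le F(z)+D_z(v)=F(z)+D_z(x)-D_z(x^+).\qedhere
\]
\end{proof}

The theorem follows from three choices of $z$.

\begin{proof}[Proof of Theorem~\ref{thm}]
Recall that $x^{(r)}$ is positive and lies in the compact convex set $R$ for
$r\ge1$.

\smallskip\noindent
1.\ \emph{Monotonicity.} Let $x\in R$ be positive. Lemma~\ref{lem:tangent} and
Lemma~\ref{lem:step}, both with $z=x$, yield $F(x^+)-F(x)\le D_x(x^+)\le0$.

\smallskip\noindent
2.\ \emph{Optimality.} Let $z\in R$ with $F(z)<\infty$. We add the inequalities of
Lemma~\ref{lem:step} for $x=x^{(1)},\ldots,x^{(n-1)}$ and the bound
$F(x^{(n)})-F(z)\le D_z(x^{(n)})$. Together with Part~1, this gives
\begin{equation}\label{eq:sum}
n\big(F(x^{(n)})-F(z)\big)\le\sum_{r=1}^n\big(F(x^{(r)})-F(z)\big)\le D_z(x^{(1)}).
\end{equation}
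Thus $\lim_nF(x^{(n)})\le F(z)$, and every cluster point minimizes $F$ over $R$.

\smallskip\noindent
3.\ \emph{Convergence.} Let $z$ and $z'$ be cluster points. Since $z$ is a
minimizer, $Az>0$ and $(D_z(x^{(r)}))_{r\ge1}$ is non-increasing by
Lemma~\ref{lem:step}. All its subsequences have the same limit, so that
$D_z(z')=D_z(z)=0$. If $z'_j\ne z_j$ for some $j\in\spt z$, then
Lemma~\ref{lem:tangent} and the strict convexity of $-\log$ would give
\[
F\big(\tfrac{z+z'}2\big)-F(z)\le D_z\big(\tfrac{z+z'}2\big)
<\tfrac12D_z(z)+\tfrac12D_z(z')=0,
\]
contradicting the minimality of $z$. Hence $z'=z$ on $\spt z$. Both vectors are
non-negative and have the same sum, so $z'=z$. By compactness, the sequence
converges to $z$.
\end{proof}

%------------------------------------------------------------------
\section{Convergence rate and role of the weights}\label{sec:further}
%------------------------------------------------------------------
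Estimate \eqref{eq:sum} contains an explicit rate. For $L=1$, it is that of
\cite[Corollary~1]{Zhao}; for rates with convex regularizers, see \cite{MBM}.

\begin{corollary}[Rate for uniform initialization]\label{cor:rate}
If $x_j^{(0)}=y_l/|J_l|$ for $j\in J_l$, $l\in[L]$, then
\[
F(x^{(n)})-\min_RF\le\frac{\|b\|_1\log\max_{l}|J_l|}{n+1},\qquad n\ge0 .
\]
\end{corollary}

\begin{proof}
Let $z$ be a minimizer. As $x^{(0)}\in R$, the summation in \eqref{eq:sum} may
start at $r=0$, which bounds the left-hand side by $D_z(x^{(0)})/(n+1)$. Now use
$z_j/x_j^{(0)}\le|J_l|$ for $j\in J_l$ and $\sum_jz_ju_j(z)=\|b\|_1$.
\end{proof}

\begin{remark}[Column sums]
Constant column sums were only used to pass from $\KL$ to $F$. As statements about
$F$, Theorem~\ref{thm} and Corollary~\ref{cor:rate} hold for every non-negative $A$
without zero rows and columns. This covers the computations in \cite{BBSSS}, where
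the rows belonging to zero data entries are deleted from a positive matrix.
\end{remark}

\begin{remark}[The weights cannot be dropped]\label{rem:weights}
If $L=1$ and $z$ is a minimizer, then the KKT conditions give $u_j(z)=\|b\|_1$ on
$\spt z$. Hence $D_z=\|b\|_1\KL(z\mid\cdot)$ on $R$, and Lemma~\ref{lem:step}
becomes the known inequality \cite[Lemma~3]{Zhao}, see also \cite{Iusem}. For
$L>1$, the unweighted divergence can increase. Take $J_1=\{1,2\}$, $J_2=\{3,4\}$,
$y=(\frac12,\frac12)$ and
\[
A=\begin{pmatrix}2&0&1&0\\0&2&0&1\\0&0&1&1\end{pmatrix},\quad
b=\big(\tfrac12,\tfrac12,1\big),\quad
z=\big(\tfrac18,\tfrac38,\tfrac12,0\big),\quad
x=\big(\tfrac14,\tfrac14,\tfrac18,\tfrac38\big).
\]
Every $v\in R$ satisfies $(Av)_1+(Av)_2=\frac32$ and $(Av)_3=\frac12$. Since
$Az=(\frac34,\frac34,\frac12)$, the point $z$ is a minimizer. The ratios
$x_j^+/x_j$ are $\frac76,\frac56,\frac{49}{46},\frac{45}{46}$, and $\log t\le t-1$
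gives
\[
\KL(z\mid x)-\KL(z\mid x^+)
=\tfrac18\log\tfrac76+\tfrac38\log\tfrac56+\tfrac12\log\tfrac{49}{46}
\le-\tfrac1{24}+\tfrac3{92}<0 .
\]
\end{remark}

%------------------------------------------------------------------
\section{Conclusion and outlook}\label{sec:conclusion}
%------------------------------------------------------------------
We have proved the convergence theorem for the constrained EMML algorithm using
only compactness and the concavity of the logarithm. The update rule enters the
estimates through the single identity $\langle u(x),v\rangle=\langle u(x),x\rangle$,
and the form of the objective through Lemma~\ref{lem:tangent}.

The last step uses that $R$ is finite-dimensional, through the continuity of $D_z$.
It would be interesting to know whether the argument extends to the undiscretized
problem in \cite{BBSSS}, where the unknown is a measure with prescribed first
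marginal.

\begin{thebibliography}{99}

\bibitem{BE}
L.~E. Baum and J.~A. Eagon.
An inequality with applications to statistical estimation for probabilistic
functions of Markov processes and to a model for ecology.
\emph{Bull. Amer. Math. Soc.}, 73:360--363, 1967.

\bibitem{BBSSS}
F.~Beier, H.~Bi, C.~Sarrazin, B.~Schmitzer, and G.~Steidl.
Transfer operators from batches of unpaired points via entropic transport kernels.
\emph{Inf. Inference}, 14(2):iaaf005, 2025.
We refer to the version arXiv:2402.08425 of February 2024.

\bibitem{CL}
C.-N. Chu and Y.-H. Li.
Multiplicative gradient method for log-homogeneous optimization: A unified
mirror-descent framework.
arXiv:2610.16335, 2026.

\bibitem{CMPS}
A.~Clerc, S.~Martin, N.~Papadakis, and G.~Steidl.
Reinterpreting EMML as mirror descent for constrained maximum likelihood
estimation.
arXiv:2602.13063, 2026.

\bibitem{Cover}
T.~M. Cover.
An algorithm for maximizing expected log investment return.
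\emph{IEEE Trans. Inform. Theory}, 30(2):369--373, 1984.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady.
Information geometry and alternating minimization procedures.
\emph{Statist. Decisions}, Suppl.~1:205--237, 1984.

\bibitem{DLR}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\emph{J. Roy. Statist. Soc. Ser. B}, 39(1):1--38, 1977.

\bibitem{Iusem}
A.~N. Iusem.
A short convergence proof of the EM algorithm for a specific Poisson model.
\emph{Braz. J. Probab. Stat.}, 6(1):57--67, 1992.

\bibitem{MBM}
T.~Modrzyk, E.~Bretin, and V.~Maxim.
Right Bregman proximal gradient with application to Poisson inverse problems.
arXiv:2610.06579, 2026.

\bibitem{VSK}
Y.~Vardi, L.~A. Shepp, and L.~Kaufman.
A statistical model for positron emission tomography.
\emph{J. Amer. Statist. Assoc.}, 80(389):8--20, 1985.

\bibitem{Zhao}
R.~Zhao.
Convergence rate analysis of the multiplicative gradient method for PET-type
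problems.
arXiv:2109.05601, version of September 2022.

\end{thebibliography}

\end{document}
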